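# Equilibrium or Universal Computation: a Dichotomy for Symmetric Neural Networks with Fast Local Presynaptic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary neural networks with symmetric weights, thresholds and sequential stochastic dynamics, in the limit of infinitely fast presynaptic noise. The noise is bounded and independent between neurons, depends only on the state of the presynaptic neuron, and does not cancel the mean signal. The elementary flip rate is any positive, continuous, monotone and piecewise smooth function that obeys detailed balance. We prove that every such choice of noise and rate belongs to one of two classes. If the noise is a deterministic function of the presynaptic state, or the rate is purely exponential, every network reaches equilibrium with a pair Hamiltonian. In all other cases, however weak the noise, any *asymmetric* threshold network with $n$ units and polynomially bounded integer weights is emulated by a suitably designed *symmetric* network of $N\ge\mathrm{poly}(n)$ neurons with bounded total input per neuron. With overwhelming probability the emulation is faultless for $\exp(N/\mathrm{poly}(n))$ steps, and it also takes place in the steady state. Consequently, unless the polynomial hierarchy collapses, some of these steady states have no effective Hamiltonian of polynomial size, even if hidden variables and an error $N^{1-\delta}$ are allowed.

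## 1 Introduction

Central synapses are unreliable, and their efficacy varies from one spike to the next (Allen and Stevens, 1994). In models with symmetric connections, rapid fluctuations of this kind are often treated as a temperature. The reason is that a threshold unit with a noisy input responds almost like the logistic unit of a Boltzmann machine (Hinton et al., 1984). Mean-field theory points the same way, since symmetric rate equations have a Lyapunov function for any increasing response curves (Cohen and Grossberg, 1983). On this view, noise changes the energy landscape but not the kind of computation that the network performs.

Cortes et al. (2006) argued for a different view. They observed that averaging over fast presynaptic noise generally destroys detailed balance, and asked whether the resulting nonequilibrium condition can be a source of computational strategies. For noise that depends on the global state of the network, they found an increased sensitivity to stimuli. For *local* noise they solved the model with an exponential flip rate and recovered a Hopfield network. This continued a search for effective Hamiltonians in systems with competing dynamics, which has produced solvable cases (Garrido and Marro, 1989; Marro and Dickman, 1999). Two questions remained: when does a simple effective Hamiltonian exist, and what can the network do when it does not?

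We answer both for local, bounded noise that transmits a mean signal, under mild regularity conditions on the rate. Apart from the noiseless case, the exponential rate is the *only* one for which all symmetric networks are in equilibrium. With any other rate and any amount of noise, suitably wired symmetric networks with hidden neurons can iterate an arbitrary Boolean circuit for an exponentially long time. Glauber neurons whose transmission fails once in a million times are an example. It follows, under a standard complexity assumption, that no simple effective Hamiltonian exists in general.

Some earlier results are close in spirit. Deterministic symmetric networks with polynomial weights compute only P/poly, while exponential weights give PSPACE/poly (Orponen, 1996). Imposed update schedules can also restore universality to symmetric automata (Ríos Wilson and Theyssier, 2021). Nonequilibrium media are known to exert nonreciprocal forces on slow probes (Hayashi and Sasa, 2006; Basu et al., 2015), and this is the mechanism that we exploit. The closest work is by Stahl et al. (2026), who simulate many-body active dynamics with ratchets built from a reciprocal Hamiltonian and two temperatures. There the drive is part of the design. Here it is prescribed, identical at all neurons and arbitrarily weak, and only pair weights and thresholds may be chosen. We determine exactly which drives suffice, and we control the stationary law at polynomial cost.

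## 2 Definition of model

A *network* consists of $N$ neurons with configuration $\mathbf S=(s_i)\in\{\pm1\}^N$, weights $w_{ij}=w_{ji}$ with $w_{ii}=0$, and thresholds $\theta_i$. Its *strength* is $\max_i(|\theta_i|+\sum_j|w_{ij}|)$. Neuron $j$ transmits $y_j=x_js_j$. Given $\mathbf S$, the factors $x_j$ are independent, with a law $P(x_j|s_j)$ that is the same for all $j$. In the limit of fast noise, which we take as the definition of the model, neuron $i$ flips at rate

$$c_i(\mathbf S)=\mathbb E\,[\psi(-s_ih_i)\mid\mathbf S],\qquad h_i=\theta_i+\sum_jw_{ij}y_j. \tag{1}$$

This is the effective rate of Cortes et al. (2006) for their factorized local noise. In their notation $\psi(h)\propto\Psi(-2h)$, and the temperature is absorbed in the weights and thresholds. We assume the following.

- **(H1)** The function $\psi$ is positive, continuous and nondecreasing, with $\psi(h)=e^{2h}\psi(-h)$ and $\psi(0)=1/2$. Every compact interval is a finite union of closed intervals on which $\psi$ is $C^2$.
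- **(H2)** The factor $x$ is bounded, and $\mathbb E[y|s=1]\ne\mathbb E[y|s=-1]$.

Condition (H1) covers the Glauber rate $(1+e^{-2h})^{-1}$, the Metropolis rate $\frac12\min(1,e^{2h})$ and the exponential rate $e^h/2$. Condition (H2) covers every bounded nonnegative noise that is not identically zero. We call the noise *trivial* if $x$ is a deterministic function of $s$. All rates are positive, so there is a unique steady state $P^{\rm st}$.

Two remarks will be used often. First, $e^{-2h}\psi(h)=\psi(-h)$ is nonincreasing, so

$$0\le(\ln\psi)'\le2. \tag{2}$$

Second, an affine change of $y$ can be absorbed in the weights and thresholds. This preserves symmetry and changes the strength by a bounded factor. By (H2) we may therefore assume that $y_j=s_j+\zeta_j$ with $\mathbb E[\zeta_j|s_j]=0$.

The constants $c,C,C_0,\dots$ depend only on $\psi$ and on the noise law, and $|\cdot|$ is the maximum norm.

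The systems to be emulated are *threshold networks of size $n\ge2$*. These are maps

$$F:\{\pm1\}^n\to\{\pm1\}^n,\qquad F(\omega)_i=\mathrm{sign}\Big(J_{i0}+\sum_{j=1}^nJ_{ij}\omega_j\Big),$$

with integer coefficients, $\sum_{j=0}^n|J_{ij}|\le n$, and an argument that never vanishes. No symmetry is required. Polynomially larger coefficients are accommodated by adding idle units.

The output of a noisy network is read from the mean activities $m_0,\dots,m_n$ of $n+1$ fixed groups of neurons, using a fixed level $\vartheta>0$. The network *displays* the word $\omega$ when $m_0\ge\vartheta$ and $\omega_im_i>0$ for $i=1,\dots,n$. A new *beat* begins whenever $m_0$ completes a passage from $m_0\le-\vartheta$ to $m_0\ge\vartheta$. The network *runs* the sequence $\omega^1,\dots,\omega^k$ with period $t_*$ if:

- the first beat begins before time $2t_*$;
- each of the first $k$ beats lasts between $t_*$ and $2t_*$;
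- during the $j$th beat, $\omega^j$ is displayed for at least a quarter of the time, and no other word is displayed.

## 3 Two classes of behavior

**Theorem 1.** *Assume (H1) and (H2).*

*(i) If the noise is trivial or $\psi(h)=e^h/2$, every network satisfies detailed balance with respect to a Hamiltonian with one-body and two-body terms.*

*(ii) Otherwise there is a constant $C$ with the following property. Let $F$ be a threshold network of size $n$, let $N\ge n^{2C}$, and put $\Lambda=N/n^C$ and $k=\lceil e^\Lambda\rceil$. There is a network of $N$ neurons and strength at most $C$, with a read-out of period $t_*\le n^C$, such that each of the following has probability at least $1-e^{-\Lambda}$.*

- *(a) For any given $\omega$, the network started from a configuration that encodes $\omega$ runs $F(\omega),\dots,F^k(\omega)$.*
- *(b) The network started from $P^{\rm st}$ runs $F(\omega),\dots,F^k(\omega)$ for some periodic point $\omega$ of $F$.*

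A sequence of networks has *simple effective Hamiltonians with error $\Delta_N$* if there are functions $H_N(\mathbf S,\mathbf S')$, computed in binary by Boolean circuits of size polynomial in $N$, such that

$$\Big|\ln P^{\rm st}(\mathbf S)-\ln\Big(\mathcal Z_N^{-1}\sum_{\mathbf S'}e^{-H_N(\mathbf S,\mathbf S')}\Big)\Big|\le\Delta_N\quad\text{for all }\mathbf S.$$

Here $\mathbf S'$ stands for polynomially many hidden binary variables, and $\mathcal Z_N$ is the normalization. Interactions of any order are allowed, and the circuits need not be easy to find.

**Theorem 2.** *In case (ii), for every $\delta\in(0,1)$ there is a sequence of networks of bounded strength that has no simple effective Hamiltonians with error $N^{1-\delta}$, unless $\mathrm{PSPACE}\subseteq\mathrm{P^{NP}/poly}$ and the polynomial hierarchy collapses.*

The error cannot be raised to an arbitrary multiple of $N$. At bounded strength all rates lie between two positive constants, so $P^{\rm st}(\mathbf S)\ge e^{-CN}$, and $H_N=0$ already has error $O(N)$.

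*Proof of Theorem 1(i).* For trivial noise, $y_j=s_j$, and (H1) is detailed balance for the Hopfield energy.

The exponential case is the calculation of Cortes et al. (2006). Define $\mathcal J(w)$ and $\mathcal B(w)$ by

$$\ln\mathbb E[e^{wy}|s]-\ln\mathbb E[e^{-wy}|s]=2\mathcal J(w)s+2\mathcal B(w).$$

The expectation in (1) factorizes. The ratio of the upward and downward rates of neuron $i$ is therefore $\exp\{2\theta_i+2\sum_j[\mathcal J(w_{ij})s_j+\mathcal B(w_{ij})]\}$. This is detailed balance for

$$H=-\sum_{i<j}\mathcal J(w_{ij})s_is_j-\sum_i\Big(\theta_i+\sum_j\mathcal B(w_{ij})\Big)s_i.\qquad\square$$

The two behaviors exclude each other. To see this, take $F(\omega_1,\omega_2)=(-\omega_2,\omega_1)$. If a network runs eight steps of $F$, the displayed word changes during $[2t_*,8t_*]$, and every change is from some $\omega$ to $F(\omega)$. This event is disjoint from its time reversal. In a reversible steady state its probability is thus at most $1/2$.

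In the rest of the paper, the noise is nontrivial and $\psi$ is not the exponential rate.

## 4 Noise induced loss of reciprocity

In a Gibbs state the response of one neuron to a field on another is symmetric in the two neurons. We first show that the noise always breaks this relation in some finite network.

**Lemma 3.** *There is a finite network, the* cell, *with two marked neurons, the* ports, *and the following property. If $u\in\mathbb R^2$ is added to the thresholds of the ports, the stationary law is $\pi+\pi'u+O(|u|^2)$, with $\pi'$ linear. The susceptibilities $\chi_{ij}=\partial\langle s_i\rangle/\partial u_j$ of the ports at $u=0$ satisfy $\chi_{12}\neq\chi_{21}$.*

*Proof.* In any network, regard $m_i=\langle s_i\rangle$, $i=1,2$, as a function of $(\theta_1,\theta_2)$. By (H1), $\psi$ is locally a difference of convex functions. The same is then true of each rate $c_i(\mathbf S)$ as a function of $\theta_i$. Such functions are locally Lipschitz and have a second-order Taylor expansion almost everywhere. The stationary law is a smooth function of the rates, so it inherits both properties. Hence, if the lemma fails, every network satisfies

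$$\partial_2m_1=\partial_1m_2 \tag{3}$$

in the sense of distributions. We show that this forces $\psi(h)=e^h/2$. Note that (3) survives bounded pointwise limits.

*Step 1: private Gaussian noise.* Choose $s_*$ such that $\sigma_*^2=\mathrm{Var}(\zeta|s_*)>0$, and fix $v_1,v_2>0$. Join neurons 1 and 2 by a weight $w$. Attach to neuron $i$ a set of $k$ further neurons, each with threshold $s_*\Theta$, by weights $(v_i/k\sigma_*^2)^{1/2}$. Subtract from $\theta_i$ the mean input that these neurons deliver when all of them are in state $s_*$.

By (2), an attached neuron leaves $s_*$ at rate at most $C'\psi(-\Theta)$ and returns at rate at least $\psi(\Theta)/C'$, with $C'$ independent of $\Theta$. Its stationary probability of being at $-s_*$ is therefore $O(e^{-2\Theta})$. As $\Theta\to\infty$, the law of $(s_1,s_2)$ converges to the solution of the stationarity equations with these neurons frozen.

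Now let $k\to\infty$. The central limit theorem applies, and (2) with Hoeffding's inequality gives uniform integrability. We obtain the two-neuron system (1) in which neuron $i$ uses the rate function $\psi_{v_i}$, where

$$\psi_v(h)=\mathbb E\,\psi(h+\sqrt v\,\mathcal N)$$

and $\mathcal N$ is a standard normal variable. This system also satisfies (3). The function $\psi_v$ is real analytic and obeys (2), and $\psi_v/\psi$ lies between two positive constants.

*Step 2: expansion in $w$.* Define the following functions of the thresholds:

$$\gamma_i=\psi_{v_i}(\theta_i)+\psi_{v_i}(-\theta_i),\qquad \alpha_i=\psi_{v_i}(\theta_i)-\psi_{v_i}(-\theta_i),\qquad f_i=\alpha_i/\gamma_i,$$

$$g_i=1-f_i^2,\qquad\beta_i=f_i'/g_i,\qquad\ell_i=\gamma_i'/\gamma_i,\qquad\nu_i=\gamma_i/(\gamma_1+\gamma_2).$$

Write $\mathbb E[y^2|s]=a_0+a_1s$. The generator $\mathcal L$ acts on $s_1$ by

$$\mathcal Ls_1=\alpha_1-\gamma_1s_1+ws_2(\alpha_1'-\gamma_1's_1)+\tfrac12w^2(a_0+a_1s_2)(\alpha_1''-\gamma_1''s_1)+O(w^3),$$

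and symmetrically on $s_2$. The equations $\langle\mathcal Ls_i\rangle=0$ and $\langle(s_2-m_2)\mathcal Ls_1+(s_1-m_1)\mathcal Ls_2\rangle=0$ give

$$m_1=f_1+wf_1'f_2+O(w^2),\qquad \mathrm{Cov}(s_1,s_2)=w\,g_1g_2(\nu_1\beta_1+\nu_2\beta_2)+O(w^2).$$

Put $o_1=(\alpha_1''-\gamma_1''f_1)/2\gamma_1$. The next order of $\langle\mathcal Ls_1\rangle=0$ shows that the coefficient of $w^2$ in $m_1$ is

$$\begin{aligned}&f_1f_1'f_2'-\ell_1\big[f_1'f_2^2+g_1g_2(\nu_1\beta_1+\nu_2\beta_2)\big]+(a_0+a_1f_2)o_1\\&\quad=g_1g_2\big[f_1\beta_1\beta_2+\nu_2\ell_1(\beta_1-\beta_2)\big]+(a_0o_1-\ell_1f_1')+a_1f_2o_1.\end{aligned}$$

The coefficient in $m_2$ is obtained by exchanging the indices.

Under $(\theta_1,\theta_2)\to-(\theta_1,\theta_2)$ the last term is even and the others are odd. The two parities must satisfy (3) separately. The middle term depends only on $\theta_1$ and does not contribute. We differentiate the first term using $g_i'=-2f_i\beta_ig_i$ and $\partial_i\nu_i=\nu_1\nu_2\ell_i$. After division by $g_1g_2$, equation (3) becomes

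$$\beta_2'U_1-\beta_1'U_2+2(\beta_1-\beta_2)U_1U_2=0, \tag{4}$$

where $U_1=f_1\beta_1-\nu_2\ell_1$ and $U_2=f_2\beta_2-\nu_1\ell_2$.

*Step 3: solution of (4).* Let $v_2\to0$ at a point $\theta_2$ near which $\psi$ is $C^2$. Then $f_2\to\tanh\theta_2$, $\beta_2\to1$ and $\beta_2'\to0$. Since $\partial_1\ln(g_1\nu_1^2)=-2U_1$, the limit of (4) can be written as

$$U_2\;\partial_1\big[(\beta_1-1)g_1\nu_1^2\big]=0,\qquad U_2=\partial_2\ln\frac{\cosh\theta_2}{\nu_2}.$$

The function $U_2(0,\theta_2)$ cannot vanish at all such points. If it did, $\nu_2(0,\theta_2)\in(0,1)$ would be a constant multiple of $\cosh\theta_2$. Fix $\theta_2$ with $U_2(0,\theta_2)\ne0$.

By analyticity, $U_2(\cdot,\theta_2)$ has only isolated zeros. Hence $(\beta_1-1)g_1\nu_1^2$ is independent of $\theta_1$. It tends to zero as $\theta_1\to\infty$, because $0\le\beta_1\le2$ by (2), and $g_1\to0$. Therefore $\beta_1\equiv1$, which means that

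$$\psi_v(h)=e^{2h}\psi_v(-h)\qquad\text{for all }h\text{ and all }v>0.$$

Differentiating in $v$ and using the heat equation gives $\psi_v''(h)=e^{2h}\psi_v''(-h)$. Differentiating twice in $h$ gives

$$\psi_v''(h)=e^{2h}\big[4\psi_v(-h)-4\psi_v'(-h)+\psi_v''(-h)\big].$$

Thus $\psi_v'=\psi_v$. Letting $v\to0$ yields $\psi(h)=e^h/2$, a contradiction. $\square$

## 5 Effective collective dynamics

The asymmetry of one cell may be minute. We amplify it by coupling many cells to groups of neurons held at their Curie point, where the linear restoring force vanishes. The time scale is that of critical slowing down in mean-field models (Dawson, 1983).

A *cubic field of size $K\ge5$* is a vector field on $\mathbb R^d$ of the form

$$G_a(z)=k_a+\sum_bA_{ab}z_b-\lambda_az_a^3,\qquad \lambda_a>0,$$

where $d,|k_a|,|A_{ab}|,\lambda_a$ and $1/\lambda_a$ are at most the integer $K$. The matrix $A$ is arbitrary. An *$\varepsilon$-solution* is a locally Lipschitz path with $|\dot z-G(z)|\le\varepsilon$ almost everywhere. An *$\varepsilon$-chain* is a path that solves $\dot z=G(z)$ exactly, apart from finitely many jumps of total size at most $\varepsilon$.

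**Proposition 4.** *There is a constant $C_0\geq 1$ with the following property. Let $G$ be a cubic field of size $K$, let $0<\eta\le K^{-3C_0}$, and let $L\ge\eta^{-8}$ be an integer. Put $\Gamma=\eta^4L$. There is a network with at most $K^{C_0}L$ neurons and strength at most $C_0$ that contains $d$ groups whose rescaled mean activities*

$$z_a(\tau)=\frac{m_a(\eta^{-2}\tau)}{\eta\sqrt{3\lambda_a}}$$

*satisfy the following, for every $\varepsilon\in[\eta^{1/3},K^{-C_0}]$.*

*(a) Let $T\ge5$ be an integer. From any initial configuration, $z$ stays within $\varepsilon$ of an $\varepsilon$-solution on $[4,T]$, except with probability at most $T\exp(-\varepsilon^2\Gamma K^{-C_0})$. If $|z_0|\le K$, there is an initial configuration with $|z(0)-z_0|\le\eta$ from which the same holds on $[0,T]$.*

*(b) Assign to each point of $\mathbb R^d$ an $\varepsilon$-chain that starts there, and let $\bar z$ be the chain launched from $z(4)$ at time $4$. From any initial configuration, $|z-\bar z|\le2\varepsilon$ on $[4,K]$ with probability at least $\exp(-\varepsilon^2\Gamma K^{C_0})$.*

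*Proof.* The symbols $\lesssim$ and $O_*$ denote bounds up to a factor $K^C$, where $C$ does not depend on $C_0$. We choose $C_0$ last. Put $\sigma=\varepsilon K^{-C_0/3}$. Then $\eta\le\sigma^2$, and every $O_*(\sigma)$ term below is at most $\varepsilon$. Rescaling the coordinates costs only powers of $K$, so we assume $\lambda_a=1/3$ until equation (7).

*The network.* Take $d$ groups of $L$ neurons. For each pair $e=(a,b)$ with $a<b$, take a pool of $L$ copies of the cell, and set

$$t_e=\frac{A_{ab}-A_{ba}}{\chi_{12}-\chi_{21}},\qquad P_em=(m_a,\,t_em_b).$$

Join port 1 of each copy to every neuron of group $a$ by the weight $\eta/L$. Join port 2 to every neuron of group $b$ by the weight $\eta t_e/L$.

By the choice of $t_e$, the matrix

$$A'=A-\sum_eP_e^{\mathsf T}\chi P_e$$

is symmetric. Join distinct neurons of groups $a$ and $b$, including the case $a=b$, by the weight $(\delta_{ab}+\eta^2A'_{ab})/L$.

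For a signed measure $p$ on cell configurations, let $p(\mathbf s)\in\mathbb R^2$ be the integral of the two port states. The thresholds of the groups are the components of $\eta^3k-\eta\sum_eP_e^{\mathsf T}\pi(\mathbf s)$. The strength is then bounded by a constant independent of $C_0$. For use in (b), we also allow a predictable stimulus $\eta^3I_a$ on group $a$, with $|I|\le1$.

*Equations of motion.* Let $p_e$ be the empirical law of pool $e$. The mean input to its ports is $u_e=\eta P_em$. Define the lag $r_e=p_e-\pi-\pi'u_e$. Up to the missing self-coupling, the mean fields on the groups are

$$h=m+\eta^2Am+\eta^3(k+I)+\eta\sum_eP_e^{\mathsf T}r_e(\mathbf s). \tag{5}$$

The noise that a neuron receives through the weights of order $1/L$ has variance $\lesssim1/L\le\eta^8$. Also, $\psi$ is Lipschitz on bounded sets. Write $\gamma(h)=\psi(h)+\psi(-h)$, and let $Q(u)$ be the generator of the cell with port inputs $u$. In the original time $t$,

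$$\begin{aligned}dm_a&=\big[\gamma(h_a)(\tanh h_a-m_a)+O_*(\eta^4)\big]dt+dM_a,\\dp_e&=\big[p_eQ(u_e)+O_*(\eta^4)\big]dt+dM_e.\end{aligned} \tag{6}$$

Each martingale has jumps $O(1/L)$, which occur at total rate $O(L)$.

Let $\mathcal G$ be the event that, up to time $T\eta^{-2}$, each $M_a$ oscillates by at most $\sigma\eta$ on every interval of length $\eta^{-2}$, and each $M_e$ oscillates by at most $\sigma\eta^2$ on every unit interval. By the Bernstein–Freedman inequality (Freedman, 1975), a martingale with jumps at most $j$ and predictable variation at most $V$ moves by $x$ with probability at most $2\exp[-x^2/(2V+2jx)]$. Hence

$$\mathbb P(\mathcal G^c)\le K^CT\eta^{-2}e^{-c\sigma^2\Gamma}\le T\exp(-\varepsilon^2\Gamma K^{-C_0}),$$

where we used $\varepsilon^2\Gamma K^{-C_0}\ge\eta^{-3}$. We now argue deterministically on $\mathcal G$, using two facts.

**(A)** Suppose that a signed measure $x$ of total mass zero obeys $dx=xQ(0)\,dt+dE$, where $E$ oscillates by at most $\varrho$ on unit intervals. Then

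$$|x(t)|\le Ce^{-c(t-t_0)}|x(t_0)|+C\varrho.$$

Indeed, $e^{tQ(0)}$ decays exponentially on measures of mass zero. One applies variation of constants and integrates by parts on each unit interval.

**(B)** Let $\varrho\ge\eta$. If $|h-m|\le\varrho^2(|m|+\varrho)$ on $[t-\eta^{-2},t]$, then $|m(t)|\le C\varrho$.

To see this, subtract from $m$ the martingale increment since the start of the interval. The result $\tilde m$ is Lipschitz and lies within $\varrho$ of $m$. We have $\gamma\ge1/2$, and $x-\tanh x\ge x^3/5$ on $[0,1]$. Applied to a largest coordinate, (6) therefore gives $d|\tilde m|/dt\le-c|\tilde m|^3$ whenever $|\tilde m|\ge C\varrho$. After a time $\eta^{-2}$ this leaves $|\tilde m|\le C\varrho$.

*Relaxation from an arbitrary configuration.* We apply (A) and (B) alternately, in the slow time $\tau=\eta^2t$.

1. Since $|u_e|\lesssim\eta$, fact (A) applied to $p_e-\pi$ gives $|r_e|\lesssim\eta$ for $\tau\ge1$.

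2. By (5), $|h-m|\lesssim\eta^2$. Fact (B) gives $|m|\lesssim\eta^{2/3}$ for $\tau\ge2$. Then $|u_e|\lesssim\eta^{5/3}$ and the drift of $m$ is $O_*(\eta^2)$. Consequently $u_e$ oscillates by $O_*(\sigma\eta^2)$ on unit intervals of $t$.

3. By Lemma 3, $(\pi+\pi'u)Q(u)=O(|u|^2)$. Thus
$$dr_e=\big[r_eQ(0)+O(|u_e||r_e|+|u_e|^2)+O_*(\eta^4)\big]dt+dM_e-\pi'du_e.$$
Since $\eta^{8/3}\le\sigma\eta^2$, fact (A) gives $|r_e|\lesssim\sigma\eta^2$ for $\tau\ge3$.

4. Now $|h-m|\lesssim\eta^2|m|+\eta^3$. Fact (B) gives $|z|\lesssim1$ for $\tau\ge4$.

For $\tau\ge4$, equation (5) reads $h=\eta z+\eta^3[Az+k+I+O_*(\sigma)]$, and $\gamma(h_a)=1+O_*(\eta)$. Expanding the hyperbolic tangent in (6), we obtain

$$dz=\big[G(z)+I+O_*(\sigma)\big]d\tau+d\tilde M, \tag{7}$$

where $\tilde M$ oscillates by $O_*(\sigma)$ on unit intervals of $\tau$. This equation keeps its form when the rescaling of the coordinates, and of $I$, is undone.

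*Proof of (a).* Take $I=0$ and replace $\tilde M$ by its linear interpolation between integer times. This moves the path by $O_*(\sigma)$. The Lipschitz constant of $G$ is $\lesssim1$ in the region visited, so the new path is an $O_*(\sigma)$-solution.

For the second assertion, choose $m(0)$ within $O(1/L)$ of the value that corresponds to $z_0$. Choose $p_e(0)$ within $O(1/L)$ of the probability vector $\pi+\pi'u_e$. The four bounds above then hold initially. Fact (A) and the differential inequality in (B) propagate them, in the same order, without any waiting time.

*Proof of (b).* If $z(4)$ obeys the bound of stage 4, apply from time 4 the stimulus

$$I=G(\bar z)-G(z)+\bar z-z,$$

evaluated at left limits. Switch it off as soon as $|z-\bar z|>2\varepsilon$. The cubic term keeps $|\bar z|\lesssim1$, so $|I|\lesssim\varepsilon$. On $\mathcal G$, equation (7) shows that $z-\bar z$ relaxes at unit rate, and that it is forced only by $O_*(\sigma)$ terms and by the jumps of $\bar z$. Thus $|z-\bar z|\le\varepsilon+O_*(\sigma)\le2\varepsilon$, and the stimulus is never switched off.

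The desired event $\mathcal E$ therefore has probability at least $1/2$ under the stimulated law $\mathbb P'$. By (2), the stimulated rates are $c_i'=c_i\exp O_*(\eta^3\varepsilon)$. The relative entropy of $\mathbb P'$ with respect to the unstimulated law $\mathbb P$ is

$$\mathcal H=\mathbb E'\int_0^{K\eta^{-2}}\sum_i\Big(c_i'\ln\frac{c_i'}{c_i}-c_i'+c_i\Big)dt\lesssim L\eta^{-2}(\eta^3\varepsilon)^2=\varepsilon^2\Gamma.$$

The entropy inequality $\mathbb P'(\mathcal E)\ln[1/\mathbb P(\mathcal E)]\le\mathcal H+\ln2$ completes the proof. $\square$

## 6 Computation in the steady state

We next construct a cubic field that iterates $F$. It consists of a clock and three layers of bistable units, which we call latches. A latch switches only when a peak of the clock coincides with a suitable input, as in magnetic core memories (Forrester, 1951). For the steady state we must also show that the system recovers from every initial condition, including a stopped clock and undecided latches.

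Let $R=R_0n$, where $R_0$ is a large integer constant. The clock has coordinates $(Z_1,Z_2)=\rho(\cos\phi,\sin\phi)$ and obeys

$$\dot Z_1=-Z_2+R^{-4}\big(Z_1-\tfrac43Z_1^3\big),\qquad\dot Z_2=Z_1+R^{-4}\big(Z_2-\tfrac43Z_2^3\big). \tag{8}$$

Put $W(q)=4q^3-3q$. It has a local maximum $W(-1/2)=1$ and a local minimum $W(1/2)=-1$, and $W(\pm1)=\pm1$. The outer roots of $W(q)=-1/2$ are $q_+=\cos(2\pi/9)$ and $q_-=\cos(8\pi/9)$. Let $q\mapsto\hat q$ be the affine map that sends $q_\pm$ to $\pm1$.

The latches are $q_{k,i}$, with $k\in\{0,1,2\}$ and $1\le i\le n$. Layer $k$ has phase $\phi_k=\phi-2\pi k/3$, taken modulo $2\pi$, and obeys

$$\dot q_{k,i}=R^7\big[B_{k,i}-W(q_{k,i})\big],\qquad B_{k,i}=(1+R^{-2})\rho\cos\phi_k-R^{-2}+R^{-3}D_{k,i}. \tag{9}$$

The data inputs are

$$D_{0,i}=J_{i0}+\sum_jJ_{ij}\hat q_{2,j},\qquad D_{1,i}=\hat q_{0,i},\qquad D_{2,i}=\hat q_{1,i}.$$

Since $\rho\cos\phi_k$ is linear in $(Z_1,Z_2)$, equations (8) and (9) define a cubic field of size $K=R^8$.

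**Lemma 5.** *There are sets $V_\omega$, indexed by $\omega\in\{\pm1\}^n$, on which $|\phi-\pi/2|\le1/5$ and which have the following properties.*

*(a) Along any $R^{-8}$-solution that starts in $V_\omega$, one has $\rho=1+O(R^{-4})$ and $\dot\phi=1+O(R^{-4})$. Moreover, $F^j(\omega)_i\,q_{0,i}\ge1/2$ for all $i$ whenever the unwrapped phase satisfies $\phi-2\pi j\in[0.1,\pi-0.1]$.*

*(b) Call a point* safe *if its $3R^{-8}$-neighborhood lies in some $V_\omega$. Each $V_\omega$ contains a safe point. From every point there is an $e^{-R}$-chain that reaches a safe point by time $R^6$.*

*Proof.* *The clock.* In polar form, (8) is

$$\frac{d\rho^{-2}}{d\tau}=-2R^{-4}\Big(\rho^{-2}-1-\tfrac13\cos4\phi\Big),\qquad\dot\phi=1+\tfrac13R^{-4}\rho^2\sin4\phi. \tag{10}$$

Put $Y=\rho^{-2}-1-\frac16R^{-4}\sin4\phi$. For $1/2\le\rho\le2$, every $R^{-8}$-solution satisfies

$$|\dot Y+2R^{-4}Y|\le C_1R^{-8}/2 \tag{11}$$

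with an absolute constant $C_1$. Say that the clock is *running* if $|Y|\le C_1R^{-4}$. By (11) this condition persists, and it implies the stated bounds on $\rho$ and $\dot\phi$.

With a running clock, (9) applied to a largest coordinate gives $d|q|/d\tau\le-R^7|q|^3$ whenever $|q|\ge3/2$. Thus the bound $|q|\le2$ persists, and $|q|\le3/2$ holds after one unit of time.

Call a latch *high* if its value is at least $1/2$, and *low* if it is at most $-1/2$. Define $V_\omega$ by the following conditions: the clock is running, $|\phi-\pi/2|\le1/5$, $|q|\le2$, layers 1 and 2 are low, and $\omega_iq_{0,i}\ge1/2$ for all $i$. Each $V_\omega$ clearly contains a safe point.

*Proof of (a).* We have $|D_{k,i}|\le3n\le R$. Absorbing the error of the solution in $B$, we may write

$$B_{k,i}=(1+R^{-2})\cos\phi_k-R^{-2}+R^{-3}D_{k,i}+O(R^{-4}).$$

The *write window* of layer $k$ is $|\phi_k|\le3/R$, and its *reset window* is $|\phi_k-\pi|\le3/R$. Four facts follow.

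- *Holding.* Outside the write window, $B\le1-R^{-2}$, so a low latch stays low. Outside the reset window, $B\ge-1+R^{-2}/2$, so a high latch stays high.

- *Resetting.* For $|\phi_k-\pi|\le R^{-2}$ we have $B\le-1-R^{-2}/2$. A latch that is not low then descends at speed at least $R^5/2$. Hence the whole layer becomes low.

- *Writing.* If $D_{k,i}\le-1/2$ throughout the write window, then $B\le1-R^{-3}/4$ there, and a low latch stays low. If $D_{k,i}\ge1/2$ throughout, then $B\ge1+R^{-3}/4$ for $|\phi_k|\le R^{-2}$. A latch that is not high then rises at speed at least $R^4/4$, and so becomes high.

- *Reading.* For $|\phi_k-2\pi/3|\le4/R$ we have $B=-1/2+O(1/R)$. On each outer branch, $W$ is increasing and $|W(q)+1/2|\ge c|q-q_\pm|$. A latch that enters this interval high is therefore within $O(1/R)$ of $q_+$ whenever $|\phi_k-2\pi/3|\le3/R$. The same holds for a low latch and $q_-$.

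The interval $|\phi_k-2\pi/3|\le3/R$ is exactly the write window of the next layer. The data inputs of that layer thus differ from their ideal values, which are nonzero integers, by $O(n/R)\le1/2$.

Starting in $V_\omega$, layer 1 receives $\omega$ at $\phi=2\pi/3$, and layer 2 receives it at $\phi=4\pi/3$. Layer 0 is reset at $\phi=\pi$ and receives $F(\omega)$ at $\phi=2\pi$. Layers 1 and 2 are reset at $5\pi/3$ and $7\pi/3$. At $\phi=5\pi/2$ the path is in $V_{F(\omega)}$, and (a) follows by induction.

*Proof of (b).* A first jump of size $e^{-R}/2$ makes $\rho\ge e^{-R}/2$. By (10) and then (11), the exact flow reaches $|Y|\le C_1R^{-4}/2$ in time $O(R^5)$ and remains there. Wait two more turns, and then wait until $\phi=\pi/2-1/20$ modulo $2\pi$.

At this moment $|q|\le3/2$. Layers 1 and 2 are low, since they have not met a write window after their last reset. During the interval $|\phi-\pi/2|\le1/20$ that follows, $|B|\le0.1$ in layer 0, and $B\le0.9$ in the other layers.

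Call a latch of layer 0 *undecided* if its value lies in $(-1/4,1/4)$, and call all other latches decided. The function $W$ is odd, $W\le-0.68$ on $[1/4,0.55]$, and $W\ge0.98$ on $[-0.55,-1/2]$. Hence, within this interval, a decided latch stays decided and keeps its sign. After a time $R^{-6}$ its absolute value is at least $0.55$, and remains so.

We remove the undecided latches in rounds. A round begins with a wait of $R^{-6}$. If the undecided set $\mathcal U$ has shrunk, the round ends. Otherwise, displace one latch of $\mathcal U$ by $e^{-2R}$, and compare the exact solutions with and without this jump for a time $R^{-5}$.

Suppose that all latches of $\mathcal U$ remain undecided in both solutions. The clocks agree, so the difference $\Delta$ of the latch vectors obeys

$$\dot\Delta_a=R^7\big[\mu_a\Delta_a+O(R^{-2})|\Delta|\big].$$

Here $-\mu_a$ is a difference quotient of $W$. We have $\mu_a\ge9/4$ for $a\in\mathcal U$. For $a\notin\mathcal U$ both values lie on the same outer branch, so $\mu_a\le0$.

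It follows that the maximum of $|\Delta_a|$ continues to be attained in $\mathcal U$, and that it grows at exponential rate at least $2R^7$. It reaches $\exp(2R^2-2R)>1/2$, which is impossible for two undecided values. Thus $\mathcal U$ shrinks in one of the two solutions, and the chain follows that one.

At most $n$ rounds and a final wait are needed. They take a time $O(nR^{-5})$, so they fit in the interval. The total size of the jumps is at most $e^{-R}/2+ne^{-2R}\le e^{-R}$. At the end, every inequality that defines some $V_\omega$ holds with a margin of at least $cR^{-4}$. The endpoint is therefore safe. $\square$

*Proof of Theorem 1(ii).* Apply Proposition 4 to (8) and (9), with

$$\varepsilon_0=K^{-C_0},\qquad\varepsilon_1=K^{-3C_0},\qquad\eta=\varepsilon_1^3,\qquad L=\lfloor NK^{-C_0}\rfloor.$$

Add isolated neurons to reach a total of $N$. Take $R_0$ so large that $e^{-R}\le\varepsilon_1$, and put $\Gamma_0=\Gamma K^{-3C_0}$. For $C$ large, the condition $N\ge n^{2C}$ implies $L\ge\eta^{-8}$ and $\Gamma_0/10\ge\Lambda\ge K$.

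For the read-out, let $m_0$ be the activity of the group that represents $Z_2$, with $\vartheta$ corresponding to $Z_2=1/2$. Let $m_i$ be the activity of the group that represents $q_{0,i}$, and let $t_*=5\eta^{-2}$.

Suppose that $z$ stays within $\varepsilon_0$ of an $\varepsilon_0$-solution that has visited some $V_\omega$. By Lemma 5(a), beats then begin at phases close to $\pi/6$ and last nearly $2\pi\eta^{-2}$. Successive iterates of $F$ are displayed, each for nearly a third of its beat. The network thus runs an orbit of $F$.

Put $T=\lceil e^{\Gamma_0/4}\rceil$. For (a), prepare the network at a safe point of $V_\omega$. Proposition 4(a), with $\varepsilon=\varepsilon_0$, bounds the probability of failure on $[0,T]$ by $Te^{-\Gamma_0}\le e^{-\Lambda}$. This interval contains more than $k$ beats.

For (b), we compare the cost of a repair with the cost of a fault, in the manner of Freidlin and Wentzell (1984). Consider the stationary process on the slow time interval $[-2T,T]$. Except with probability $3Te^{-\Gamma_0}$, it stays within $\varepsilon_0$ of a single $\varepsilon_0$-solution on $[-2T+4,T]$.

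Divide $[-2T,-T]$ into blocks of length $K$. In each block, apply Proposition 4(b) with $\varepsilon=\varepsilon_1$ to the chains of Lemma 5(b). Whatever the past, $z$ comes within $2\varepsilon_1$ of a safe point after the first four time units of the block with probability at least

$$\exp(-\Gamma K^{-5C_0})\ge e^{-\Gamma_0/10}.$$

The probability that all blocks fail is at most $\exp(-\lfloor T/K\rfloor e^{-\Gamma_0/10})$.

If one block succeeds, the $\varepsilon_0$-solution enters some $V_\omega$, because $2\varepsilon_1+\varepsilon_0\le3R^{-8}$. It then makes more than $2^n$ turns before time 0, so the word it carries is a periodic point of $F$. The two failure probabilities add up to less than $e^{-\Lambda}$. $\square$

## 7 Absence of a simple effective Hamiltonian

We use two results from complexity theory.

- The number of inputs accepted by a Boolean circuit can be estimated within a factor 2 in randomized polynomial time with an NP oracle (Stockmeyer, 1985).
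- If $\Sigma_2^p\subseteq\mathrm{P^{NP}/poly}$, the polynomial hierarchy collapses. This is the theorem of Karp and Lipton (1980), relative to an NP oracle.

The device of restarting a computation, so that its answer appears in a stationary law, goes back at least to Aaronson and Watrous (2009).

*Proof of Theorem 2.* Fix a machine that decides a PSPACE-complete language. On inputs of length $l$, its configurations have $p=\mathrm{poly}(l)$ bits and it halts in fewer than $2^p$ steps. Halting configurations are left unchanged and contain the answer.

Define a map $\Phi$ on triples $(x,j,\kappa)$, made of an input, a counter $0\le j<2^p$ and a machine configuration. If $j<2^p-1$, the map increments $j$ and advances $\kappa$ by one step. Otherwise it replaces $x$ by $x+1$ modulo $2^l$, sets $j=0$, and loads the initial configuration for the new input. This map has exactly one cycle. For each $x$, the cycle contains exactly one triple $(x,2^p-1,\kappa)$, and this $\kappa$ contains the correct answer.

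Write $\Phi$ as a layered circuit of some depth $D$, and identify the output layer with the input layer. The result is a threshold network $F$ of size $n=\mathrm{poly}(l)$, and $F^D$ acts as $\Phi$ on the input layer. Along any cycle of $F$, the input layer therefore takes all the values in the cycle of $\Phi$, and no others.

Take the network of Theorem 1(ii) with $N=n^{C'}$. Choose the integer $C'\ge2C$, depending on $\delta$, so large that

$$\Lambda\ge2N^{1-\delta}+n+20.$$

Let $E_{x,b}$ be the set of configurations that display a word whose input layer is $(x,2^p-1,\kappa)$, with answer $b$ in $\kappa$.

If $b$ is wrong, Theorem 1(ii)(b), applied at time $2t_*$, gives $P^{\rm st}(E_{x,b})\le e^{-\Lambda}$. If $b$ is correct, then with probability at least $1/2$ the network spends a time at least $t_*/4$ in $E_{x,b}$ before time $2(2^n+1)t_*$. By stationarity, $P^{\rm st}(E_{x,b})\ge2^{-n-5}$.

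Suppose that simple effective Hamiltonians with error $N^{1-\delta}$ exist, and put

$$\mathcal Z_{x,b}=\sum_{\mathbf S\in E_{x,b}}\sum_{\mathbf S'}e^{-H_N(\mathbf S,\mathbf S')}.$$

This sum is at least $e^{15}$ times larger for the correct answer than for the wrong one.

Each sum can be estimated within a factor 10 as follows. Membership in $E_{x,b}$ is decided by a small circuit, since it only requires counting active neurons. With an NP oracle, find the minimum $H_*$ of $H_N$ over the range of summation. Let $N'$ be the total number of variables. Approximate each number $2^{N'+2}e^{H_*-H_N}$ by a nonnegative integer, with error at most one. This changes the rescaled sum by at most a quarter of its value. The resulting sum counts the inputs accepted by a small circuit, so Stockmeyer's theorem applies.

The language is thus decided in randomized polynomial time with an NP oracle, given $H_N$ and the read-out as advice. After amplification, the random bits can be included in the advice. Hence $\mathrm{PSPACE}\subseteq\mathrm{P^{NP}/poly}$, and the polynomial hierarchy collapses. $\square$

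## 8 Conclusion

For fast local presynaptic noise satisfying (H1) and (H2), there is no class of models between equilibrium and universal computation. The solvable case of Cortes et al. (2006) is the only noisy one in which symmetric weights guarantee an energy function. In every other case some finite cell responds nonreciprocally. We detected this effect at second order in the coupling of two neurons, so it is absent from the naive mean-field equations. Many cells acting on nearly critical groups turn it into an arbitrary directed interaction.

Nonequilibrium of synaptic origin is therefore a computational resource in a precise sense. For instance, let a circuit map each stored pattern to the next member of its class. Theorem 1 gives a symmetric network that, once prepared in one pattern, tours its class in order for an exponentially long time. This is a form of the class identification proposed by Cortes et al., and it needs no feedback from the global activity to the noise.

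Our results concern what suitably designed networks can do. The weights are not obtained from Hebb's rule with random patterns, the polynomial overhead is large, and the constants depend on the noise. We also take the limit of fast noise first, and we do not treat noise that depends on the overlaps. Whether a plausible learning rule can discover and use nonreciprocal cells remains open.
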